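# Sharp depth bounds for the reconstruction training of diagonal, spectrally normalized invertible residual networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arndt et al. showed that reconstruction training of an invertible residual network (iResNet) projects the conditional mean onto the admissible inverse maps. They described the optimum when the residual function may be any contraction. We determine what remains of this optimum under spectral normalization, for one residual block with diagonal architecture. Consider an eigenvalue $\lambda\in(0,1]$, a uniform prior on $K\ge3$ equidistant points, and Gaussian noise of level $\delta\to0$. With $D$ hidden ReLU layers of arbitrary width, the smallest root mean squared error is, up to absolute constants,
$$\delta\,\max\Big\{1,\ \frac1\lambda\min\Big\{1,\frac{\log^2K}{D}\Big\}\Big\}.$$
For the absolute value or MaxMin activation, $D$ is replaced by $D^2$. Arbitrary contractions achieve an error of order $\delta$, and so does one hidden layer if $K=2$. The lower bound follows from an inequality for the slopes of an iResNet at separated points. The matching construction steepens the network at all $K$ points simultaneously.

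## 1 Introduction

Inverting a linear operator multiplies the noise in an eigendirection with eigenvalue $\lambda$ by $1/\lambda$. Prior knowledge can remove this amplification. If the unknown coefficient lies near one of finitely many values, a reconstruction map can have a small slope around the corresponding data and be steep in between. Learned methods promise to find such maps from samples.

Arndt et al. [1] studied this question for iResNets $\varphi=\mathrm{Id}-f$ with $\mathrm{Lip}(f)\le L<1$ [5], whose inverses serve as reconstruction maps [2]. For the diagonal architecture, training $\varphi$ to approximate the operator gives an affine map. Training $\varphi^{-1}$ to reconstruct gives a projection of the conditional mean, which can have the shape just described. The description of this optimum in [1] lets $f$ range over general contractions. In the experiments, $f$ is a ReLU network with two hidden layers and normalized weights, and it follows the predicted optimum closely on a prior with two modes. The authors note that they have no approximation guarantees for this architecture.

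We show how far this agreement can extend. For a uniform prior on $K$ equidistant points and small Gaussian noise, the results are as follows.

- For $K=2$, one hidden layer keeps the noise amplification at most $2$, for every $\lambda$.
- For $K=3$, the amplification of a ReLU network with $D$ hidden layers is at least $1/(9D\lambda)$, for every width and every $L$.
- For $K\ge3$ and small $\lambda$, the depth that is necessary and sufficient for bounded amplification has order $\log^2K/\lambda$ for ReLU and $\log K/\sqrt\lambda$ for MaxMin.
- If $K\to\infty$ and $D=o(\log^2K)$, the best ReLU network has amplification $(1-o(1))/\lambda$. Reconstruction training then gains asymptotically nothing over unregularized inversion.

Section 2 fixes the setting. Section 3 proves the slope inequality and the lower bounds, and Section 4 gives the matching networks. Section 5 discusses the scope of the results.

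### Related literature

The iResNet approach of [1, 2] was extended to concatenated blocks in [3] and to further training objectives in [4].

Spectral normalization [6] is known to restrict expressivity. Normalized ReLU networks cannot represent the absolute value [7], and they have at most one affine piece of maximal slope [8]. Activations with two linear pieces cannot represent the zigzag with slopes $1,-1,1$ [9]. The last two results are qualitative precursors of our three-mode bound. With unbounded depth, normalized ReLU and MaxMin networks nevertheless approximate every 1-Lipschitz map on compact sets; see [10] and the work of Goujon discussed there.

The closest quantitative work is the preprint [11] on depth bounds for 1-Lipschitz networks. Its ReLU bound sums a one-neuron inequality for neighboring difference quotients over the network, as our Appendix A does. We have seen only excerpts of [11], so there may be overlap for fixed $K$. Our main contribution is the joint dependence on $K$, $\lambda$ and $D$. It requires estimates relative to the increase of $\mathrm{Id}-f$, which may be arbitrarily small.

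Some tools are classical. The sampling step in Lemma 3.1 comes from Gallagher's proof of the large sieve [12]. Section 4 uses iterated tent maps [13] and their description by linear inequalities, in the manner of [14, 15].

## 2 Problem setting and basic properties

As in [1], let $A$ be self-adjoint and positive semidefinite with $\|A\|=1$. The diagonal architecture uses one scalar network for each eigenvector of $A$, and the reconstruction loss is a sum over these components. We therefore study one component, with eigenvalue $\lambda\in(0,1]$ (denoted $\sigma_j^2$ in [1]).

**Assumption 2.1.** The unknown $x$ is uniformly distributed on the modes $x_k=k-\frac12$, $k=1,\dots,K$. The data are $z=\lambda x+\delta\xi$, where $\xi$ is standard normal and independent of $x$.

Write $u^\pm=\max\{\pm u,0\}$. The activation is
$$\rho(u)=u+q\,u^-,\qquad q\in\{1,2\},$$
so $q=1$ gives ReLU and $q=2$ gives the absolute value. Let $\mathcal N_D$ be the set of feedforward networks with $D\ge1$ hidden layers, arbitrary finite widths and biases, and weight matrices of spectral norm at most one. Each hidden neuron applies either $\rho$ or the identity.

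We call $\varphi=\mathrm{Id}-Lf$ *admissible* if $0\le L<1$ and $f\colon\mathbb R\to\mathbb R$ belongs to $\mathcal N_D$. Since $\rho$ is positively homogeneous, this covers every residual network whose spectral norms have product less than one. With $\psi=\varphi^{-1}$, put
$$R_k=\mathbb E\,|\psi(\lambda x_k+\delta\xi)-x_k|^2,\qquad R(\varphi)=\frac1K\sum_{k=1}^KR_k .$$
Thus $R$ is the reconstruction training loss for unlimited data. The best noise amplification is
$$\kappa_\delta=\inf_{\varphi\text{ admissible}}\frac{\sqrt{R(\varphi)}}{\delta}.$$
We will compare it with
$$\Phi=\max\Big\{1,\ \frac1\lambda\min\Big\{1,\frac{\log^2K}{D^q}\Big\}\Big\}.$$

There are two benchmarks. The map $\varphi(x)=\lambda x$ solves the approximation training problem for $L\ge1-\lambda$ [1, Theorem 3.1], and it shows that $\kappa_\delta\le1/\lambda$. If all contractions were allowed, we could take $\varphi(x_k)=\lambda x_k$ with slope one near each mode. The amplification would then tend to $1$ as $\delta\to0$, for all $K$ and $\lambda$.

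**Remark 2.1.** The setting covers the following variants.

(i) Forbidding identity neurons does not change $\kappa_\delta$. On a bounded set, $u=\rho(u+b)-b$ for large $b$. The risks converge as the set grows, since all inverses involved have Lipschitz constant at most $1/(1-L)$.

(ii) MaxMin gives the same class as $q=2$. After a rotation of the plane, it takes the absolute value of one coordinate and keeps the other.

(iii) If the modes are Gaussians of standard deviation $v$, then $\sqrt R$ differs by at most $v$ from its value for point modes at noise level $(\delta^2+\lambda^2v^2)^{1/2}$. For $v\le\delta/4$, Lemma 3.2(i) shows that this changes the error by a factor between $1/2$ and $3/2$.

The constructions use three closure properties.

**Lemma 2.1.**

1. We have $\mathcal N_D\subset\mathcal N_{D+1}$, and depths add under composition.
2. If $f_i\in\mathcal N_D$ are scalar and $\sum c_i^2\le1$, then $(c_if_i)_i\in\mathcal N_D$. If $\sum|\beta_i|\le1$, then $\sum\beta_if_i\in\mathcal N_D$.
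3. For half-spaces $\{\langle y,n_i\rangle\ge\beta_i\}$ with orthonormal $n_i$, the map
$$y\mapsto y+q\sum_i(\beta_i-\langle y,n_i\rangle)^+\,n_i\tag{2.1}$$
belongs to $\mathcal N_1$.

*Proof.* For 1, add identity layers or merge adjacent affine maps. For 2, run the networks in parallel on the inputs $|c_i|x$, with biases multiplied by $|c_i|$. For the sum, take $c_i=|\beta_i|^{1/2}$ and use the output row $(\operatorname{sign}(\beta_i)c_i)_i$. For 3, complete the $n_i$ to an orthonormal basis and apply $\rho$ to $\langle y,n_i\rangle-\beta_i$. ∎

For the lower bounds, we write the slope of an iResNet as the squared speed of a curve.

**Lemma 2.2.** Let $f\in\mathcal N_D$ be scalar and $\varphi=\mathrm{Id}-f$. There are piecewise affine curves $h_0(x)=x,h_1,\dots,h_D$, affine isometries $U_l$, and a unit vector $\omega$ such that
$$U_lh_{l-1}=(u_l,v_l),\qquad h_l=(\rho(u_l),v_l),\qquad f=\langle\omega,h_D\rangle+\text{const}.$$
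Define
$$\gamma=(h_D-x\omega,\,u_1^-,\dots,u_D^-)\ \text{ if }q=1,\qquad \gamma=h_D-x\omega\ \text{ if }q=2.$$
Then $|\gamma'|^2=2\varphi'$ outside a finite set.

*Proof.* Replace each hidden weight matrix $W$ by the isometry $y\mapsto(Wy,(\mathrm{Id}-W^\top W)^{1/2}y)$, and carry the additional coordinates to the end with identity neurons. The output row has norm at most one. After appending a zero coordinate to $v_D$, it extends to a unit vector $\omega$.

For $q=1$ we have $|h_{l-1}'|^2=|h_l'|^2+|(u_l^-)'|^2$. For $q=2$ we have $|h_l'|=1$. In both cases $|\gamma'|^2=2-2\langle\omega,h_D'\rangle=2\varphi'$. ∎

We call $t$ *regular* if all $u_l^\pm$ are differentiable at $t$. All but finitely many points are regular.

## 3 Lower bounds for reconstruction training

To suppress noise, $\varphi$ must be steep at the modes although its average slope is only $\lambda$. We now limit this contrast.

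Fix $0<r<\ell$, an interval $[a,b]$, and finitely many points $t_k$ with
$$|t_k-t_{k'}|\ge r\quad(k\ne k'),\qquad[t_k-\ell,t_k+\ell]\subset[a,b].\tag{3.1}$$
Set $\Lambda=\log(\ell/r)$. For a scalar or vector-valued Lipschitz function $v$, define
$$S_kv=\frac1\Lambda\int_r^\ell\frac{v(t_k+s)-v(t_k-s)}{2s}\,\frac{ds}{s},\qquad V(v)=\int_a^b|v'|^2-\frac{|v(b)-v(a)|^2}{b-a}.$$
Thus $S_kv$ averages difference quotients over all scales between $r$ and $\ell$. The quadratic form $V$ measures the distance from affine functions. At the zeros of a nonnegative function, the averages $S_kv$ are small.

**Lemma 3.1.** If $v\ge0$ is scalar and Lipschitz, then
$$\sum_{k:\,v(t_k)=0}|S_kv|^2\le B^2\,V(v),\qquad B=\frac{3}{\Lambda\sqrt r}.$$

*Proof.* Subtract from $v$ its affine interpolant at $a$ and $b$, and extend the result by zero. This gives $\tilde v\in H^1(\mathbb R)$ with $\|\tilde v'\|_2^2=V(v)$. Let
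$$w(t)=\int_r^\ell\frac{\tilde v(t+s)+\tilde v(t-s)-2\tilde v(t)}{s^2}\,ds .$$
Second differences vanish on affine functions. Hence, if $v(t_k)=0$,
$$w(t_k)=\int_r^\ell\frac{v(t_k+s)+v(t_k-s)}{s^2}\,ds\ge2\Lambda|S_kv| .$$

The map $\tilde v\mapsto w$ is a Fourier multiplier of modulus
$$2\int_r^\ell\frac{1-\cos\zeta s}{s^2}\,ds\le\min\{\pi|\zeta|,4/r\}.$$
Therefore $\|w\|_2\le\pi\|\tilde v'\|_2$ and $\|w'\|_2\le\frac4r\|\tilde v'\|_2$. Moreover,
$$w(t_k)^2\le\frac1r\int_{t_k}^{t_k+r}w^2+2\int_{t_k}^{t_k+r}|ww'| .$$
These intervals have disjoint interiors, so $\sum_kw(t_k)^2\le(\pi^2+8\pi)V(v)/r\le36V(v)/r$. Dividing by $4\Lambda^2$ proves the claim. ∎

**Theorem 3.1 (Slope inequality).** Let $f\in\mathcal N_D$ be scalar and $\varphi=\mathrm{Id}-f$. If the regular points $t_k$ satisfy (3.1), then
$$r\sum_k\varphi'(t_k)\le\Big(1+\frac{13\,D^{q/2}}{\log(\ell/r)}\Big)^2\big(\varphi(b)-\varphi(a)\big).$$

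*Proof.* We use Lemma 2.2 and put $E=2(\varphi(b)-\varphi(a))=\int_a^b|\gamma'|^2$. All layers are nonexpansive, so $|h_l'|\le1$ and $|h_l(b)-h_l(a)|\ge|f(b)-f(a)|$. With $m=(f(b)-f(a))/(b-a)$, this gives
$$V(h_l)\le(b-a)(1-m^2)\le2(b-a)(1-m)=E.\tag{3.2}$$

Define $\Delta v=(v'(t_k)-S_kv)_k$, and let $\|\cdot\|$ be the Euclidean norm over all $k$ and all coordinates. The operator $\Delta$ annihilates affine functions. The quantities $\|\Delta v\|$ and $V(v)$ are unchanged when an affine isometry is applied to $v$.

Let $u$ be a coordinate of $u_l$. If $u(t_k)\ge0$, then $u^-$ and its derivative vanish at $t_k$, so $(\Delta u^-)_k=-S_ku^-$. If $u(t_k)<0$, the same holds for $u^+$. Lemma 3.1 yields
$$\sum_{k:\,u(t_k)\ge0}(\Delta u^-)_k^2\le B^2V(u^-),\qquad\sum_{k:\,u(t_k)<0}(\Delta u^+)_k^2\le B^2V(u^+).\tag{3.3}$$
We claim that
$$\|\Delta\gamma\|\le4BD^{q/2}\sqrt E.\tag{3.4}$$

*Case $q=2$.* Use $|u|=u+2u^-$ for the indices with $u(t_k)\ge0$, and $|u|=-u+2u^+$ for the others. By (3.3),
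$$\|\Delta h_l\|\le\|\Delta h_{l-1}\|+2B\big(V(u_l^+)+V(u_l^-)\big)^{1/2}.$$
The parallelogram identity and (3.2) give $V(u_l^+)+V(u_l^-)=\frac12\big(V(u_l)+V(\rho(u_l))\big)\le E$. Since $\Delta h_0=0$, summation over $l$ proves (3.4).

*Case $q=1$.* From $u_l=u_l^+-u_l^-$ we obtain
$$\|\Delta h_l\|^2+\|\Delta u_l^-\|^2=\|\Delta h_{l-1}\|^2+2\langle\Delta u_l^+,\Delta u_l^-\rangle .$$
Split the inner product according to the sign of $u(t_k)$. By (3.2) and (3.3), it is at most
$$B\,\|\Delta h_l\|\,V(u_l^-)^{1/2}+B\sqrt E\,\|\Delta u_l^-\|.$$
Put $M_j^2=\|\Delta h_j\|^2+\sum_{l\le j}\|\Delta u_l^-\|^2$ and $M=\max_jM_j$. The curves $u_l^-$ are components of $\gamma$, so $\sum_lV(u_l^-)\le E$. Summing over $l\le j$ and applying the Cauchy–Schwarz inequality gives
$$M_j^2\le2B\sum_{l\le j}\Big(M\,V(u_l^-)^{1/2}+\sqrt E\,\|\Delta u_l^-\|\Big)\le4BM\sqrt{DE}.$$
Thus $\|\Delta\gamma\|=M_D\le M\le4B\sqrt{DE}$, which is (3.4).

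It remains to estimate $S_k\gamma$. Jensen's inequality gives $|S_k\gamma|^2\le2S_k\varphi$. Every point lies in at most $2s/r+1$ of the intervals $[t_k-s,t_k+s]$, so
$$\sum_k|S_k\gamma|^2\le\frac E\Lambda\int_r^\ell\frac{2s/r+1}{2s^2}\,ds\le\frac Er\Big(1+\frac1{2\Lambda}\Big).$$
Together with (3.4), this shows
$$\Big(2\sum_k\varphi'(t_k)\Big)^{1/2}=\Big(\sum_k|\gamma'(t_k)|^2\Big)^{1/2}\le\sqrt{\frac Er}\,\Big(1+\frac1{4\Lambda}+\frac{12D^{q/2}}\Lambda\Big).$$
Squaring completes the proof. ∎

A small risk provides the points to which this theorem is applied.

**Lemma 3.2.** For every admissible $\varphi$ and every $k$:

(i) $R_k\ge\delta^2/4$.

(ii) $|\psi(\lambda x_k)-x_k|^2\le2R_k$.

(iii) If $R_k<\varepsilon^2$, there is a regular point $t_k$ with $|t_k-x_k|\le\varepsilon$ and $\varphi'(t_k)\ge(1-R_k/\varepsilon^2)\,\delta/\sqrt{R_k}$.

*Proof.* Let $z=\lambda x_k+\delta\xi$. Gaussian integration by parts gives
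$$\delta\,\mathbb E\,\psi'(z)=\mathbb E\big[\xi(\psi(z)-x_k)\big]\le\sqrt{R_k}.$$
Since $\psi'\ge1/2$, (i) follows. Since $\psi$ is increasing, $|\psi(z)-x_k|\ge|\psi(\lambda x_k)-x_k|$ for one of the two signs of $\xi$. This proves (ii).

The event that $\psi(z)$ is regular and $|\psi(z)-x_k|\le\varepsilon$ has probability at least $1-R_k/\varepsilon^2$. Choose $z$ in this event such that $\psi'(z)$ is at most its conditional mean. Then $t_k=\psi(z)$ satisfies (iii). ∎

**Theorem 3.2.** Let Assumption 2.1 hold with $K\ge3$.

(a) For $0<\delta\le\lambda/20$,
$$\kappa_\delta\ge\max\Big\{\frac12,\ \frac1{576\,\lambda}\Big(1+\frac{13D^{q/2}}{\log K}\Big)^{-2}\Big\}\ge c_0\Phi,$$
where $c_0>0$ is an absolute constant.

(b) For every integer $m$ with $2\le m<K/2$,
$$\liminf_{\delta\to0}\kappa_\delta\ge\frac1\lambda\Big(1-\frac{2m}K\Big)^{3/2}\Big(1+\frac{13D^{q/2}}{\log m}\Big)^{-2}.$$

(c) For ReLU and $K=3$, we have $\liminf_{\delta\to0}\kappa_\delta\ge1/(9D\lambda)$.

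*Proof.* The bound $1/2$ is Lemma 3.2(i). The other bounds do not exceed $1/\lambda$, so we may assume $R=R(\varphi)\le\delta^2/\lambda^2$. Put $a=\psi(\lambda x_1)$ and $b=\psi(\lambda x_K)$. Then $\varphi(b)-\varphi(a)=\lambda(K-1)$.

(a) Here $R\le1/400$. By Lemma 3.2(ii), both $|a-x_1|$ and $|b-x_K|$ are at most $\sqrt{K/200}\le(K-1)/16$.

At least $K/3$ modes have distance at least $(K-1)/4$ from both $x_1$ and $x_K$. Fewer than $K/6$ modes have $R_k>6R$. So at least $K/6$ of these central modes satisfy $R_k\le6R<1/64$. For each of them, Lemma 3.2(iii) with $\varepsilon=1/4$ gives a point with
$$|t_k-x_k|\le\frac14,\qquad\varphi'(t_k)\ge\frac{3\delta}{4\sqrt{6R}}\ge\frac\delta{4\sqrt R}.$$
These points are $\frac12$-separated. They lie in $[a,b]$, at distance at least
$$\frac{K-1}4-\frac14-\frac{K-1}{16}\ge\frac K{24}$$
from its endpoints. Theorem 3.1 with $r=1/24$ and $\ell=K/24$ yields
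$$\frac1{24}\cdot\frac K6\cdot\frac\delta{4\sqrt R}\le\Big(1+\frac{13D^{q/2}}{\log K}\Big)^2\lambda K .$$

(b) Fix $\varepsilon\in(0,1/4)$, and let $\delta$ be so small that $K\delta^2/\lambda^2\le\varepsilon^3$. Then $R_k\le\varepsilon^3$ for all $k$. Lemma 3.2 gives $|a-x_1|,|b-x_K|\le\varepsilon$ and points with
$$|t_k-x_k|\le\varepsilon,\qquad\varphi'(t_k)\ge(1-\varepsilon)\,\delta/\sqrt{R_k}.\tag{3.5}$$
Apply Theorem 3.1 to the indices $m<k\le K-m$, with $r=1-2\varepsilon$ and $\ell=mr$. This gives
$$(1-\varepsilon)(1-2\varepsilon)\sum_k\frac\delta{\sqrt{R_k}}\le\Big(1+\frac{13D^{q/2}}{\log m}\Big)^2\lambda K .$$
By Hölder's inequality, $(K-2m)^3\le KR\,\big(\sum_kR_k^{-1/2}\big)^2$. Combine the two estimates and let $\varepsilon\to0$.

(c) Use (3.5) for $k=2$, and Lemma A.1 with $r=1-2\varepsilon$. We obtain $(1-\varepsilon)\delta/\sqrt{R_2}\le5D\lambda/(1-2\varepsilon)$. The claim follows from $R\ge R_2/3$ and $5\sqrt3<9$. ∎

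**Remark 3.1.** Take $m=\lceil\sqrt K\rceil$ in (b). If $K\to\infty$ and $D^q=o(\log^2K)$, then $\lambda\liminf_{\delta\to0}\kappa_\delta\to1$, uniformly in $\lambda$. In this regime the linear outcome of approximation training is asymptotically optimal for the reconstruction loss too.

## 4 Networks attaining the lower bounds

For small noise, only the values and slopes at the modes matter. The values need only be approximately correct.

**Lemma 4.1.** Let $1-\lambda<c\le1$ and $0<\tau\le1/2$. Suppose that for every $\varepsilon>0$ there is $f_0\in\mathcal N_D$ such that, for all $k$,
$$|f_0(x_k)-cx_k|\le\varepsilon,\qquad f_0'\le1-\tau\ \text{ near }x_k .$$
Then $\limsup_{\delta\to0}\kappa_\delta\le1/\tau$.

*Proof.* Define $s\in(0,1]$ by $(1-s)c=1-\lambda$. The functions $1,\rho(x-x_1),\dots,\rho(x-x_{K-1})$ span all functions on the modes. By Lemma 2.1, any sufficiently small values at the modes are therefore attained by some $f_1\in\mathcal N_1$. For small $\varepsilon$, choose $f_1(x_k)=2(1-s)(cx_k-f_0(x_k))/s$. Then
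$$\varphi=\mathrm{Id}-(1-s)f_0-\tfrac s2f_1$$
is admissible with $L=1-s/2$. It satisfies $\varphi(x_k)=\lambda x_k$, and $\varphi'\ge\tau$ almost everywhere near the modes.

For fixed $\xi$ and small $\delta$, it follows that $|\psi(\lambda x_k+\delta\xi)-x_k|/\delta\le|\xi|/\tau$. The left side never exceeds $|\xi|/(1-L)$, so the reverse Fatou lemma gives the claim. ∎

**Corollary 4.1.** If $K=2$, then $\limsup_{\delta\to0}\kappa_\delta\le2$ for all $D\ge1$ and $\lambda\in(0,1]$.

*Proof.* The function $f_0(x)=\frac12\max\{x,x_1+\varepsilon\}+\frac12\min\{x,x_2-\varepsilon\}$ lies in $\mathcal N_1$ for both activations. Apply Lemma 4.1 with $c=1$ and $\tau=1/2$. ∎

Now let $K\ge3$ and $J=\lceil\log_2K\rceil\ge2$. Define the sawtooth functions
$$g_0(x)=x,\qquad g_j=\min\{g_{j-1},\,2^{J+1-j}-g_{j-1}\}\quad(1\le j\le J).\tag{4.1}$$
By induction, $g_j(x_k)$ lies in $[0,2^{J-j}]\cap(\mathbb Z+\frac12)$. In particular, $g_J(x_k)=\frac12$. The two entries of the minimum agree only if $g_{j-1}$ equals the integer $2^{J-j}$, so they differ at every mode. Hence each $g_j$ is affine with slope $\pm1$ near each mode.

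Normalized ReLU networks are known to approximate the absolute value [10]. We need the following quantitative form.

**Lemma 4.2.** The functions $g_j/\sqrt2$ belong to $\mathcal N_{D_0}$, where $D_0=10J^2$ for $q=1$ and $D_0=J$ for $q=2$.

*Proof.* Since $g_j=2^{J-j}-|g_{j-1}-2^{J-j}|$, the case $q=2$ is immediate.

For $q=1$, put $m=5J$ and $\theta_i=i\pi/(2m)$. Map $u$ to $(u,0)\in\mathbb R^2$. Then project successively onto the half-planes through the origin with inner normals $(-\sin\theta_i,\cos\theta_i)$, $i=1,\dots,m$. Each step fixes the negative ray, turns the image of the positive ray by $\pi/(2m)$, and shortens it by the factor $\cos(\pi/(2m))$. The $m$ mirrored projections then bring the negative ray to the vertical axis as well.

Thus $2m$ layers compute $\mu|u|$ with $\mu=\cos^m(\pi/(2m))$, and $2mj$ layers compute $\mu^jg_j$. Finally, $\mu^J\ge1-J\pi^2/(8m)=1-\pi^2/40>1/\sqrt2$. ∎

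Layers built from supporting half-spaces can change the derivatives at the modes while barely moving the values.

**Lemma 4.3.** Let $\Gamma\colon\mathbb R\to\mathbb R^d$ belong to $\mathcal N_{D_0}$ and be affine near the modes. Let $\mathcal H_1,\dots,\mathcal H_N$ be families of half-spaces, each family with orthonormal normals. Assume that every half-space contains all points $\Gamma(x_k)$. Put
$$T_{l,k}=\mathrm{Id}-q\sum nn^\top,$$
where the sum runs over the unit normals of those members of $\mathcal H_l$ whose boundary contains $\Gamma(x_k)$. Then for every $\varepsilon>0$ there is $h\in\mathcal N_{D_0+N}$, affine near the modes, with
$$|h(x_k)-\Gamma(x_k)|\le\varepsilon,\qquad h'(x_k)=T_{N,k}\cdots T_{1,k}\,\Gamma'(x_k).$$

*Proof.* Let $\varepsilon_{l+1}=(1+4\sqrt d)\,\varepsilon_l$. Choose $\varepsilon_1>0$ so small that $\varepsilon_{N+1}\le\varepsilon$ and that $2\varepsilon_N$ is less than every nonzero distance between a point $\Gamma(x_k)$ and a boundary hyperplane. As the $l$-th additional layer, use (2.1) for $\mathcal H_l$, with each $\beta_i$ replaced by $\beta_i+\varepsilon_l$.

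Suppose that before this layer the image of $x_k$ is at distance less than $\varepsilon_l$ from $\Gamma(x_k)$. It then lies strictly outside those shifted half-spaces whose original boundary contains $\Gamma(x_k)$, and strictly inside the others. So the layer is locally affine there, with linear part $T_{l,k}$. It moves the point by at most $4\sqrt d\,\varepsilon_l$, and the claim follows by induction. ∎

**Theorem 4.1.** Let Assumption 2.1 hold with $K\ge3$. There is an absolute constant $C_0$ such that
$$\limsup_{\delta\to0}\kappa_\delta\le C_0\Phi .$$

*Proof.* *Step 1: The curve.* Put $\alpha^2=\lambda/(4J)$ and $c^2=1-\lambda/2$, with $\alpha,c>0$. Then $c>1-\lambda$, $\alpha\le c$ and $c^2+2J\alpha^2=1$. By Lemmas 2.1 and 4.2,
$$\Gamma=(cg_0,\alpha g_1,\dots,\alpha g_J)\in\mathcal N_{D_0}.$$

*Step 2: The half-spaces.* For $y\in\mathbb R^{J+1}$, write $\hat y_0=y_0/c$ and $\hat y_j=y_j/\alpha$ for $j\ge1$. At level $j\in\{1,\dots,J\}$, take the two half-spaces
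$$\hat y_j\le\hat y_{j-1},\qquad\hat y_j\le2^{J+1-j}-\hat y_{j-1}.$$
At level $J+1$, take $\hat y_J\le\frac12$. By (4.1), every $\Gamma(x_k)$ lies in all these half-spaces, and on exactly one boundary at each level.

Different levels of the same parity involve disjoint coordinates. For $2\le j\le J$, the two normals at level $j$ are orthogonal. Hence the even levels form one family as in Lemma 4.3. The odd levels form two families, once one half-space of level $1$ is set apart. A *round* consists of the two odd families followed by the even family, and uses three layers.

*Step 3: The derivatives.* Fix a mode $x_k$ and multiply coordinate $j$ by the sign $g_j'(x_k)$. This leaves coordinate $0$ unchanged and turns $\Gamma'(x_k)$ into $p^0=(c,\alpha,\dots,\alpha)$. The boundaries through $\Gamma(x_k)$ now have the normals
$$\nu_1=\tfrac\alpha c\,e_0-e_1,\qquad\nu_j=e_{j-1}-e_j\quad(2\le j\le J),\qquad\nu_{J+1}=e_J .$$
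They satisfy
$$|\nu_j|^2\le2,\qquad\sum_{j=1}^{J+1}\nu_j=\tfrac\alpha c\,e_0.\tag{4.2}$$
After $n$ rounds the derivative is $p^n=(T_{\rm even}T_{\rm odd})^np^0$, where
$$T_{\rm odd}=\mathrm{Id}-q\sum_{j\text{ odd}}\frac{\nu_j\nu_j^\top}{|\nu_j|^2}$$
and $T_{\rm even}$ is defined likewise. These vectors do not depend on $k$, and $|p^n|\le1$. For $N\ge1$, we claim that
$$\tau^*:=\max_{0\le n\le N+1}(1-p_0^n)\ \ge\ \tau:=\min\Big\{\frac12,\frac{N^q\lambda}{64J^2}\Big\}.\tag{4.3}$$
To prove this, we may assume $p_0^n\ge\frac12$ for all $n\le N+1$.

*Case $q=1$.* Both $T_{\rm odd}$ and $T_{\rm even}$ are orthogonal projections. For $1\le n\le N$, the vector $p^n$ is orthogonal to the even normals. So (4.2) gives $\sum_{j\text{ odd}}\langle p^n,\nu_j\rangle\ge\alpha/2$. There are at most $J$ odd levels, hence
$$|p^n|^2-|p^{n+1}|^2\ge\sum_{j\text{ odd}}\frac{\langle p^n,\nu_j\rangle^2}{|\nu_j|^2}\ge\frac{\alpha^2}{8J}.$$
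Therefore
$$\tau^*\ge\frac{1-|p^{N+1}|^2}2\ge\frac{N\alpha^2}{16J}=\frac{N\lambda}{64J^2}.$$

*Case $q=2$.* Both maps are orthogonal involutions. Define $w$ by $w_0=-\alpha/c$ and $w_j=(-1)^{j+1}$ for $1\le j\le J$. Then $|w|^2\le J+1$, and $\langle w,\nu_j\rangle=(-1)^j|\nu_j|^2$ for all $j$. By (4.2), every $y$ satisfies
$$\langle T_{\rm odd}y-T_{\rm even}y,\,w\rangle=2\sum_j\langle y,\nu_j\rangle=\frac{2\alpha}c\,y_0 .$$
Take $y=\frac1N\sum_{n=0}^{N-1}p^n$, so that $y_0\ge\frac12$. Since $|p^n-e_0|^2\le2(1-p_0^n)\le2\tau^*$, we obtain
$$\frac\alpha{\sqrt{J+1}}\le|T_{\rm odd}y-T_{\rm even}y|=|T_{\rm even}T_{\rm odd}y-y|=\frac{|p^N-p^0|}N\le\frac{2\sqrt{2\tau^*}}N .$$
Thus $\tau^*\ge N^2\alpha^2/(8(J+1))\ge N^2\lambda/(64J^2)$. This proves (4.3).

*Step 4: Conclusion.* Suppose $D\ge2D_0+12$, and take $N=\lfloor(D-D_0)/3\rfloor-1\ge D/6$. Apply Lemma 4.3 with a number of rounds that attains $\tau^*$, and let $f_0$ be coordinate $0$ of the resulting network. Its depth is at most $D_0+3(N+1)\le D$, and it satisfies the hypotheses of Lemma 4.1. Hence
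$$\limsup_{\delta\to0}\kappa_\delta\le\max\Big\{2,\ \frac{64\cdot6^qJ^2}{\lambda D^q}\Big\}.$$
Together with $\kappa_\delta\le1/\lambda$ and $J\le3\log K$, this proves the theorem for such $D$.

If $D<2D_0+12$, then $D^q$ is at most an absolute constant times $\log^2K$, and the bound $\kappa_\delta\le1/\lambda$ suffices. ∎

**Corollary 4.2.** Let $K\ge3$, $M\ge C_0$ and $\lambda<c_0/M$. The least depth $D$ with $\limsup_{\delta\to0}\kappa_\delta\le M$ satisfies
$$\Big(\frac{c_0\log^2K}{M\lambda}\Big)^{1/q}\le D\le\Big\lceil\Big(\frac{C_0\log^2K}{M\lambda}\Big)^{1/q}\Big\rceil .$$

*Proof.* By Theorem 3.2(a), the condition $c_0\Phi\le M$ is necessary. Since $c_0/\lambda>M$, it forces the left inequality. The depth on the right gives $C_0\Phi\le M$, which is sufficient by Theorem 4.1. ∎

**Remark 4.1.** The construction explains the two exponents. The coordinates of $p^n$ form a chain of length $J$ whose ends are held at different values. A ReLU round averages neighboring coordinates, as in heat conduction, which has time scale $J^2$. A round of absolute values swaps them, as in wave transport, which has time scale $J$.

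## 5 Discussion and outlook

For the priors considered here, the benefit of reconstruction training under spectral normalization is governed by the ratio $D^q/\log^2K$. Neither a larger width nor a Lipschitz bound closer to one can replace depth. Two modes are exceptional because neither lies between other modes. From three modes on, bounded noise amplification requires a depth that grows polynomially in $1/\lambda$. A successful bimodal experiment therefore does not predict the behavior on richer priors, and a third mode would be an informative numerical test.

The choice of activation matters. An average of $K$ soft shrinkage functions with a small threshold $\varepsilon$, centered at the modes, uses one hidden layer. The resulting $\varphi$ has slope $1/K$ at each mode and total increase $2\varepsilon$, so Theorem 3.1 fails for this nonconvex activation. This supports the use of soft shrinkage in [3].

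The results have several restrictions. They concern the optimal population risk of one diagonal block, and the constants $c_0$ and $C_0$ are far apart. The lower bound holds for all $\delta\le\lambda/20$, whereas the upper bound is proved only as $\delta\to0$. The steep intervals in our construction may be exponentially short in the depth. The sharp behavior at moderate noise, for non-diagonal networks and for concatenated blocks remains open.

## Appendix A: An explicit constant for a single point

**Lemma A.1.** Let $q=1$, let $f\in\mathcal N_D$ be scalar, and put $\varphi=\mathrm{Id}-f$. For regular $t$ and $r>0$,
$$\varphi'(t)\le5D\,\frac{\varphi(t+r)-\varphi(t-r)}{2r}.$$

*Proof.* For a scalar function $u$, put
$$p=u'(t),\qquad e=\frac{u(t+r)-u(t-r)}{2r},\qquad w=\frac{u(t+r)-2u(t)+u(t-r)}{2r}.$$
Let $G=5D$. For $2D\le j\le3D$, define
$$Q_j(u)=e^2-\frac{p^2}G+\frac{(p-e)^2}j+s_jw^2,\qquad s_{3D}=0,\quad s_j-s_{j+1}=\frac1{j+1}+\frac1{G-j}.$$
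The sequence $s_j+1/(G-j)$ is decreasing, with first term $2\sum_{i=2D+1}^{3D}1/i+1/(3D)$. This term equals $1$ for $D=1$ and is at most $2\log\frac32+\frac16<1$ otherwise. Hence $0\le s_j\le1-1/(G-j)$.

We show that $Q_{j+1}(u^+)\le Q_j(u)$. Let $p_+,e_+,w_+$ be the quantities belonging to $u^+$, and put $\theta=e-e_+$. Every difference quotient of $u^+$ lies between zero and the corresponding quotient of $u$. Applying this to $e$ and to $e\pm w$ gives
$$|e_+|\le|e|,\qquad\theta e_+\ge0,\qquad\theta^2\le e^2+w^2-e_+^2-w_+^2.\tag{A.1}$$

If $u(t)\le0$, then $p_+=0$ and $|e_+|\le w_+$. Therefore
$$Q_{j+1}(u^+)\le\Big(1-\frac1{G-j}\Big)e_+^2+s_jw_+^2\le\Big(1-\frac1{G-j}\Big)e^2+s_jw^2 .$$
The last expression is the minimum of $Q_j$ over $p$.

If $u(t)>0$, then $p_+=p$. Put $d=p-e_+$. By (A.1), $w^2-w_+^2\ge-2\theta e_+$, so
$$Q_j(u)-Q_{j+1}(u^+)\ge\theta^2+\frac{(d-\theta)^2}j-\frac{d^2}{j+1}+2(1-s_j)\theta e_+\ge0 ,$$
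where the last step uses the Cauchy–Schwarz inequality.

For identity neurons, $Q_{j+1}(u)\le Q_j(u)$ is clear. Summed over coordinates, $Q_j$ is invariant under affine isometries. Lemma 2.2 thus gives $Q_{3D}(h_D)\le Q_{2D}(h_0)=1-1/G$. Since $3D\le G-1$, the vectors $p$ and $e$ belonging to $h_D$ satisfy
$$\frac{|Ge-p|^2}{G(G-1)}=|e|^2-\frac{|p|^2}G+\frac{|p-e|^2}{G-1}\le1-\frac1G .$$
Hence $\langle Ge-p,\omega\rangle\le G-1$. This says $1-\langle p,\omega\rangle\le G(1-\langle e,\omega\rangle)$, which is the assertion. ∎
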